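\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\eb}{\mathrm{EB}}
\newcommand{\tr}{\mathrm{train}}

\title{Coverage under multiple identifiability through a single comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garc\'ia Meixide and R\'ios Insua showed that a split conformal interval, calibrated on dependent estimators of many identifying functionals, asymptotically covers the latent target of a new functional. We give a short proof of this theorem. The rank of the new target among the calibration targets is exactly uniform, so it suffices to show that estimation error rarely reverses one randomly chosen comparison. The argument uses no law of large numbers, uniform approximation of scores or convergence of quantiles. It gives the exact limiting coverage and applies to any exchangeable sequence of targets without ties. We also give an elementary proof of the companion theorem on consistency under centered heterogeneity. Its uniformity hypothesis must be made explicit, since the statement is false if that hypothesis is read index by index.
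\end{abstract}

\section{Introduction}

The treated arm of a trial can be compared with several external cohorts, and a region that changes its policy with several groups of untreated units \citep{lalonde,card}. Each comparison defines a functional of the data distribution, which equals the causal effect if its own assumptions hold. The resulting estimates share observations and have unequal precisions. They are therefore neither independent nor exchangeable, and the usual guarantees for pooling and prediction do not apply directly.

\citet{gr}, henceforth GR, study this situation through the decomposition
\begin{equation}\label{eq:model}
\widehat\psi_j=\psi_j+\xi_j,\qquad \psi_j=\psi^*+\varepsilon_j,\qquad j=1,\dots,J.
\end{equation}
Here $\psi^*$ is the causal effect, $\psi_j$ is the target of functional $j$, and the sampling errors $\xi_j$ may be arbitrarily dependent. Their Theorem~4, which we take as the main theorem, gives asymptotic coverage of a split conformal interval for a new target $\psi_{J+1}$. Their Theorem~3 gives consistency of a pooled estimator when the $\varepsilon_j$ are centered.

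GR prove coverage by approximating all the scores uniformly by i.i.d.\ ones, applying the Glivenko--Cantelli theorem, deducing convergence of the empirical quantiles, and passing to the limit. A revised version \citep{gr2} keeps the i.i.d.\ hypothesis and explains that its argument needs a law of large numbers which exchangeability does not provide; we have not seen the supplement containing that proof. \citet{shi} obtain asymptotic conformal coverage from noisy study-level estimates in a different meta-analytic model. The closest argument to ours is that of \citet[Theorem~2]{cwz}, who show that a conformal $p$-value is nearly uniform when the scores are close to oracle scores. We borrow this viewpoint and an elementary inequality for indicators used in their proof. Their argument passes through the population distribution function, and it assumes a bounded density and uniform convergence of the oracle empirical distribution.

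This note makes two contributions. \emph{First}, we prove the coverage theorem without estimating any distribution function. We compare the observed rank of $\psi_{J+1}$ directly with its rank among the latent targets, whose uniformity is the basic fact of conformal prediction \citep{vovk,lei}. By linearity of expectation, this is a question about a single pair of indices. \emph{Second}, we prove the consistency theorem from second moments and the ordering of the precision weights. Table~\ref{tab:proofs} compares the arguments. The proofs are in Appendix~\ref{app:proofs} and rely on no result of GR.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proofs.}\label{tab:proofs}
\begin{tabular}{lll}
\toprule
Step & GR & This note\\
\midrule
Coverage: score error & uniform over all indices & at one random index\\
Coverage: calibration & Glivenko--Cantelli, quantile limits & uniformity of a rank\\
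Consistency: noise & sub-Gaussian maximal inequality & Jensen's inequality\\
Consistency: bias & variance with weights treated as fixed & summation by parts\\
\bottomrule
\end{tabular}
\end{table}

\section{Precision weighted pooling}\label{sec:setting}

We use the setting of GR. All estimators are computed from one i.i.d.\ sample $O_1,\dots,O_n$ and are asymptotically linear:
\[
\xi_j=L_j+R_j,\qquad L_j=\frac1n\sum_{i=1}^n D_j^*(O_i),\qquad E[L_j^2]=v_j=\frac{\operatorname{Var}(D_j^*)}{n},
\]
with centered influence curves $D_j^*$ and $R_j=o_p(n^{-1/2})$ for each fixed $j$. The $v_j$ are known positive constants. Limits are taken along any sequence with $n,J\to\infty$. GR work with $v_j=O(n^{-1})$ uniformly in $j$: this is written in their condition (C1) and invoked at the start of their proof of Theorem~4. Of this standing convention we keep only
\begin{equation}\label{eq:V}
V:=\max_j v_j\longrightarrow0,
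\end{equation}
where the maximum includes the index $J+1$ when a new target is predicted.

Given a dispersion estimate $\widehat\tau^2\ge0$, the empirical Bayes estimator is
\begin{equation}\label{eq:eb}
\widehat\psi_{\eb}=\sum_{j=1}^J w_j(\widehat\tau^2)\,\widehat\psi_j,
\qquad
w_j(t)=\frac{(v_j+t)^{-1}}{\sum_{k=1}^J(v_k+t)^{-1}}.
\end{equation}
GR choose
\begin{equation}\label{eq:tau}
\widehat\tau^2=\max\Bigl\{0,\ \frac1{J(J-1)}\sum_{j<k}\bigl[(\widehat\psi_j-\widehat\psi_k)^2-v_j-v_k\bigr]\Bigr\},
\end{equation}
but neither theorem below depends on this formula.

\section{Prediction of a new target}\label{sec:prediction}

Split $\{1,\dots,J\}$ at random, independently of the targets and the data, into a training set of size $\lfloor J/2\rfloor$ and a calibration set $\mathcal C$ of size $m=\lceil J/2\rceil$. For $\alpha\in(0,1)$, the interval of GR is built in three steps.
\begin{enumerate}
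\item[(i)] \emph{Training.} Evaluate \eqref{eq:eb} and \eqref{eq:tau} on the training set, and call the results $\widehat\mu$ and $\widehat\tau^2_{\tr}$. Put $s_j=(\widehat\tau^2_{\tr}+v_j)^{1/2}$.
\item[(ii)] \emph{Calibration.} For $p\in(0,1)$, let $\widehat q_p$ be the $k$-th smallest of the scores $(\widehat\psi_j-\widehat\mu)/s_j$, $j\in\mathcal C$. Any nonrandom rank with $k/m\to p$ is allowed, for instance $\lceil pm\rceil$ or $\lceil p(m+1)\rceil$.
\item[(iii)] \emph{Prediction.} Put $e_p=\widehat\mu+s_{J+1}\widehat q_p$ and report $C_{1-\alpha}=[e_{\alpha/2},\,e_{1-\alpha/2}]$.
\end{enumerate}
Their hypotheses are the following.
\begin{enumerate}
\item[(A1)] \emph{Targets.} The $\varepsilon_j$ are i.i.d.\ from a fixed law with mean zero, variance $\tau^2>0$ and a continuous, strictly increasing distribution function.
\item[(A2)] \emph{Noise.} $\max_{j\in\mathcal C\cup\{J+1\}}|\xi_j|\pto0$.
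\item[(A3)] \emph{Training fit.} $\widehat\mu\pto\mu$ and $\widehat\tau^2_{\tr}\pto\sigma^2$, for some $\mu\in\mathbb R$ and $\sigma^2>0$.
\end{enumerate}
We use only the following consequence of (A1).
\begin{enumerate}
\item[(A1$'$)] The sequence $\psi_1,\psi_2,\dots$ has a fixed exchangeable law, and $P(\psi_1=\psi_2)=0$.
\end{enumerate}

\begin{theorem}[Coverage]\label{thm:coverage}
In the setting of Section~\ref{sec:setting}, assume (A2), (A3), and either (A1) or just (A1$'$). For every $p\in(0,1)$, both $P(\psi_{J+1}<e_p)$ and $P(\psi_{J+1}\le e_p)$ tend to $p$. Consequently
\[
P(\psi_{J+1}\in C_{1-\alpha})\longrightarrow1-\alpha .
\]
\end{theorem}

These probabilities average over the targets, the sample and the split. Theorem~\ref{thm:coverage} contains Theorem~4 of GR, which asserts that the lower limit is at least $1-\alpha$. It imposes no relation between $J$ and $n$, and no independence between the errors, the targets and the training fit. It also covers interpolated quantiles, because these lie between two admissible order statistics.

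Working with one index also avoids a gap in the original argument. The uniform approximation used there requires
\[
\max_{j\in\mathcal C}|\varepsilon_j|\,\bigl|s_j^{-1}-\sigma^{-1}\bigr|\pto0 .
\]
Under (A1) the largest $|\varepsilon_j|$ diverges, and (A3) gives no rate to offset it. A single randomly chosen $\varepsilon_j$ has a fixed law, so this difficulty does not arise.

\section{Consistency under centered deviations}\label{sec:consistency}

Condition (C1) of GR asks for $\xi_j\pto0$ for each $j$, $V=O(n^{-1})$, influence curves bounded in $L^2$, and $\log J=o(n)$. Their remaining conditions are as follows.
\begin{enumerate}
\item[(C2)] \emph{Centering.} The $\varepsilon_j$ are independent, with $E[\varepsilon_j]=0$ and $E[\varepsilon_j^2]\le\tau^2<\infty$.
\item[(C3)] \emph{Dispersion estimate.} $\widehat\tau^2\pto\tau_0^2$ for some $\tau_0^2\ge0$.
\item[(C4)] \emph{Small weights.} $\max_{j\le J}w_j(\tau_0^2)\to0$.
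\end{enumerate}
GR call (C1) a uniform consistency condition, and their proof uses $\max_j|\xi_j|\pto0$. The listed requirements do not imply this. If nothing beyond them is assumed, their Theorem~3 is false.

\begin{example}[Pointwise expansions do not suffice]\label{ex:pointwise}
Let $O_i\sim N(0,1)$, $\psi^*=0$ and $J=n^2$. Take the functionals $\psi_j(Q)=E_Q[O]+\min\{1,j(E_Q[O])^2\}$, so that every $\varepsilon_j$ is zero. The plug-in estimators are $\widehat\psi_j=\bar O+R_j$, where $R_j=\min\{1,j\bar O^2\}=O_p(n^{-1})$ for fixed $j$. Each is regular and asymptotically linear with influence curve $O$. Thus $v_j=1/n$, all weights equal $1/J$, and (C1), (C2) and (C4) hold. The fraction of indices with $R_j\ne1$ is at most $1/(n^2\bar O^2)$, which tends to zero in probability because $n\bar O^2\sim\chi^2_1$. Since $0\le R_j\le1$, the estimator \eqref{eq:tau} tends to zero, so (C3) holds too. Yet $\widehat\psi_{\eb}\pto1\ne\psi^*$.
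\end{example}

We therefore state the uniformity explicitly.
\begin{enumerate}
\item[(U)] Either $\max_{j\le J}|\xi_j|\pto0$ or $\max_{j\le J}|R_j|\pto0$.
\end{enumerate}
The first alternative is the uniform reading of (C1). The second holds under the convention $R_j=0$ of Section~4 of GR.

\begin{theorem}[Consistency]\label{thm:consistency}
In the setting of Section~\ref{sec:setting}, assume (U) and (C2)--(C4). Then $\widehat\psi_{\eb}\pto\psi^*$.
\end{theorem}

The weights depend on the $\varepsilon_j$ through $\widehat\tau^2$, so they cannot be taken outside an expectation, as they are in the variance calculation of GR. Their \emph{order}, however, is fixed by the $v_j$, and this is enough. The revised statement \citep[Corollary~2]{gr2} assumes uniformly small remainders, as in (U). It also assumes bounded deviations, sub-Gaussian influence curves, $\log J=o(n)$ and $\tau_0^2>0$. Theorem~\ref{thm:consistency} needs none of these four conditions.

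\section{Discussion}

The proof of Theorem~\ref{thm:coverage} shows what heterogeneity contributes to prediction: two targets almost surely differ, so vanishing noise eventually leaves their order intact. Centering, moments and independence play no part. In particular, the targets may share a random bias.

From (A3) the proof takes only $\widehat\mu=O_p(1)$ and $V/\widehat\tau^2_{\tr}\pto0$. From (A2) it takes only that the error at a random calibration index is $o_p(1)$, so a vanishing fraction of the calibration estimates may be arbitrarily poor. As in GR, the guarantee is marginal and concerns $\psi_{J+1}$. Conclusions about $\psi^*$ need a further assumption such as (C2).

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
For $j\in\mathcal C$, put $r_j=s_{J+1}/s_j$ and $Y_j=\widehat\mu+r_j(\widehat\psi_j-\widehat\mu)$, so that $e_p$ is the $k$-th smallest $Y_j$. Define the observed and latent ranks
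\[
\widehat U=\frac1m\sum_{j\in\mathcal C}\mathbf 1\{Y_j\le\psi_{J+1}\},
\qquad
U=\frac1m\sum_{j\in\mathcal C}\mathbf 1\{\psi_j\le\psi_{J+1}\}.
\]
By (A1$'$), all orderings of the $m+1$ targets involved are equally likely. Hence $U$ is uniform on $\{0,1/m,\dots,1\}$.

Draw an index $I$ uniformly from $\mathcal C$, using independent randomness. Then $(\psi_I,\psi_{J+1})$ has the law of $(\psi_1,\psi_2)$. By (A3) and \eqref{eq:V}, we have $\psi_I-\widehat\mu=O_p(1)$ and $|r_I^2-1|\le V/\widehat\tau^2_{\tr}\pto0$. With (A2), this gives
\[
Y_I-\psi_I=r_I\xi_I+(r_I-1)(\psi_I-\widehat\mu)\pto0 .
\]
The $j$-th indicators in $\widehat U$ and $U$ can differ only if $|\psi_j-\psi_{J+1}|\le|Y_j-\psi_j|$. So, for every $\eta>0$,
\[
E|\widehat U-U|
\le P\bigl(|\psi_I-\psi_{J+1}|\le|Y_I-\psi_I|\bigr)
\le P\bigl(|\psi_1-\psi_2|\le\eta\bigr)+P\bigl(|Y_I-\psi_I|>\eta\bigr).
\]
Let $n,J\to\infty$ and then $\eta\downarrow0$. Since $P(\psi_1=\psi_2)=0$, we get $E|\widehat U-U|\to0$. Thus $\widehat U$ converges in distribution to the uniform law on $[0,1]$, and
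\[
P(\psi_{J+1}<e_p)=P(\widehat U<k/m)\longrightarrow p .
\]
The same argument with strict inequalities in the definition of $\widehat U$ gives $P(\psi_{J+1}\le e_p)\to p$. The coverage probability is $P(\psi_{J+1}\le e_{1-\alpha/2})-P(\psi_{J+1}<e_{\alpha/2})$, which tends to $1-\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Write $\widehat w_j=w_j(\widehat\tau^2)$, so that $\widehat\psi_{\eb}-\psi^*=\sum_j\widehat w_j\xi_j+\sum_j\widehat w_j\varepsilon_j$. Relabel the indices so that $v_1\le\dots\le v_J$. This nonrandom permutation preserves (C2) and makes $\widehat w_1\ge\dots\ge\widehat w_J$.

\emph{Noise.} Under the first alternative in (U), $|\sum_j\widehat w_j\xi_j|\le\max_j|\xi_j|\pto0$. Under the second, the same bound disposes of the $R_j$, and only the $L_j$ remain. For $t\ge0$ we have $v_j/(v_j+t)\le V/(V+t)$ and $\sum_k(v_k+t)^{-1}\ge J/(V+t)$. Therefore $\widehat w_j\le V/(Jv_j)$, and Jensen's inequality gives
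\[
E\Bigl[\Bigl(\sum_j\widehat w_jL_j\Bigr)^2\Bigr]\le E\Bigl[\sum_j\widehat w_jL_j^2\Bigr]\le\frac VJ\sum_j\frac{E[L_j^2]}{v_j}=V\longrightarrow0 .
\]

\emph{Largest weight.} Each term of $1/w_1(t)=\sum_k(v_1+t)/(v_k+t)$ is nondecreasing in $t$, and loses at most half its value when $t$ is halved. Hence $\widehat w_1\le2w_1(\tau_0^2)$ on the event $\{\widehat\tau^2\ge\tau_0^2/2\}$. This event is certain if $\tau_0^2=0$, and otherwise its probability tends to one by (C3). By (C4), $\widehat w_1\pto0$.

\emph{Bias.} Put $A_k=\varepsilon_1+\dots+\varepsilon_k$, $A_0=0$ and $M=\max_{1\le k\le J}k^{-4/5}|A_k|$. Summing $A_i^2-A_{i-1}^2=2\varepsilon_iA_i-\varepsilon_i^2$ gives $A_k^2\le2\sum_{i\le k}|\varepsilon_iA_i|$. By (C2) and the Cauchy--Schwarz inequality, $E|\varepsilon_iA_i|\le\tau^2\sqrt i$. Hence
\[
E[M^2]\le2\sum_{i=1}^J i^{-8/5}E|\varepsilon_iA_i|\le2\tau^2\sum_{i=1}^\infty i^{-11/10}<\infty,
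\]
so $M=O_p(1)$. Let $d_k=\widehat w_k-\widehat w_{k+1}$ for $k<J$, and $d_J=\widehat w_J$. Then $d_k\ge0$, $\sum_kd_k=\widehat w_1$ and $\sum_kkd_k=1$. Summation by parts and H\"older's inequality yield
\[
\Bigl|\sum_j\widehat w_j\varepsilon_j\Bigr|=\Bigl|\sum_kd_kA_k\Bigr|
\le M\sum_kd_k^{1/5}(kd_k)^{4/5}\le M\,\widehat w_1^{1/5}\pto0 .\qedhere
\]
\end{proof}

Passing from ordinary averages to averages with monotone weights is a classical device; see \citet{etemadi}. The bound on $M$ is an elementary substitute for the inequality of \citet{hajek}.

\begin{thebibliography}{99}

\bibitem[Card and Krueger(1994)]{card}
Card, D. and Krueger, A.~B. (1994).
Minimum wages and employment: a case study of the fast-food industry in New Jersey and Pennsylvania.
\emph{American Economic Review} 84, 772--793.

\bibitem[Chernozhukov et~al.(2018)]{cwz}
Chernozhukov, V., W\"uthrich, K. and Zhu, Y. (2018).
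Exact and robust conformal inference methods for predictive machine learning with dependent data.
\emph{Proceedings of the 31st Conference on Learning Theory}. arXiv:1802.06300.

\bibitem[Etemadi(2006)]{etemadi}
Etemadi, N. (2006).
Convergence of weighted averages of random variables revisited.
\emph{Proceedings of the American Mathematical Society} 134, 2739--2744.

\bibitem[Garc\'ia Meixide and R\'ios Insua(2026a)]{gr}
Garc\'ia Meixide, C. and R\'ios Insua, D. (2026a).
Shrinkage through multiple identifiability. arXiv:2604.18430.

\bibitem[Garc\'ia Meixide and R\'ios Insua(2026b)]{gr2}
Garc\'ia Meixide, C. and R\'ios Insua, D. (2026b).
Shrinkage through identification multiplicity. Revised version of arXiv:2604.18430.

\bibitem[H\'ajek and R\'enyi(1955)]{hajek}
H\'ajek, J. and R\'enyi, A. (1955).
Generalization of an inequality of Kolmogorov.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae} 6, 281--283.

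\bibitem[LaLonde(1986)]{lalonde}
LaLonde, R.~J. (1986).
Evaluating the econometric evaluations of training programs with experimental data.
\emph{American Economic Review} 76, 604--620.

\bibitem[Lei et~al.(2018)]{lei}
Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R.~J. and Wasserman, L. (2018).
Distribution-free predictive inference for regression.
\emph{Journal of the American Statistical Association} 113, 1094--1111.

\bibitem[Shi et~al.(2026)]{shi}
Shi, W., Imai, K. and Zhang, Y. (2026).
Privacy-preserving meta-analysis through low-rank basis hunting. arXiv:2604.23847.

\bibitem[Vovk et~al.(2005)]{vovk}
Vovk, V., Gammerman, A. and Shafer, G. (2005).
\emph{Algorithmic Learning in a Random World}. Springer.

\end{thebibliography}
\end{document}
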